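\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ex}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\allowdisplaybreaks

\title[Optimal transport between convex bodies]{Dimension-free regularity of
optimal transport between convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the Brenier map between any two isotropic convex bodies in
$\R^n$ is H\"older continuous on most of the volume, with an absolute
exponent and constant when distances are measured in units of $\sqrt n$.
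Every coupling of nearly optimal quadratic cost is close to this map, again
uniformly in $n$. The results hold for all log-concave measures with identity
covariance. In contrast, the optimal coupling need not inherit the
dimension-free concentration of its marginals.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $|\cdot|$ and $\inprod{\cdot}{\cdot}$ are the Euclidean norm and
inner product on $\R^n$, $B_2^n$ is the unit ball, and $G$ is a standard
Gaussian vector independent of everything else. The letters $c,C$ denote
positive absolute constants, and $a\asymp b$ means $ca\le b\le Ca$. We write
$m_K$ for the uniform probability measure on a convex body $K$. Log-concave
measures are always probability measures with densities. A measure is
{\em normalized} if it is centered and has covariance $\Id$, and $K$ is
normalized if $m_K$ is. An isotropic convex body becomes normalized on
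division by its isotropic constant $L_K$, and $L_K\asymp1$ by the theorem of
Klartag and Lehec \cite{KL}.

Let $H(\eta|\nu)=\int\log\frac{d\eta}{d\nu}\,d\eta$ denote relative entropy,
and let $W_2(\mu,\nu)^2$ be the minimum of $\E|X-Y|^2$ over couplings $(X,Y)$
of $\mu$ and $\nu$. If $\mu$ has a density, the minimum is attained only by
$Y=T(X)$, where the {\em Brenier map} $T$ is the gradient of a convex function
(see \cite{Villani}). The {\em excess} of a coupling is
$$\Ex(X,Y)=\E|X-Y|^2-W_2(\mu,\nu)^2=2\,\E\inprod{X}{T(X)-Y}.$$

In his note on transportation cost inequalities, Meckes \cite{Meckes} proposed
a direct study of the optimal and near-optimal couplings of $m_K$ and $m_B$,
with the slicing problem in view. Transport from the {\em Gaussian} measure
has since given a simple proof of the slicing theorem \cite{KM}, and its sharp
form \cite{OAI1}. These arguments use the bounded Hessian of the Gaussian
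potential, which has no counterpart when both marginals are uniform on convex
bodies. For two bodies even the first questions seem to have been open. Does
$T$ have a modulus of continuity that does not depend on $n$? Must a
near-optimal coupling resemble the optimal one? The natural unit of length
here is $\sqrt n$, the size of a typical point. Our main result answers both
questions.

\begin{thm}\label{T:Main}
Let $\mu$ and $\nu$ be centered log-concave measures on $\R^n$, where $\mu$ has
covariance $\Id$ and $\nu$ has covariance at most $\Id$. For every
$0<\delta\le\frac12$ there is a $\delta^{-1}$-Lipschitz map $S:\R^n\to\R^n$
such that every coupling $(X,Y)$ of $\mu$ and $\nu$ satisfies
\begin{equation}\label{E:Main}
\E|Y-S(X)|^2\le\frac{\Ex(X,Y)}{\delta}+C\sqrt\delta\,\log^2(1/\delta)\,n.
\end{equation}
\end{thm}

Section \ref{S:Reg} derives dimension-free regularity and stability of $T$ from
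this. The exponents obtained are not claimed to be optimal, except for
uniformly log-concave targets. Sections \ref{S:Est} and \ref{S:Proof} contain
the proof. In the last section we show that the Kannan--Lov\'asz--Simonovits
(KLS) inequality, which holds for both marginals, fails for their optimal
coupling.

\section{Regularity and stability}\label{S:Reg}

We first recall what is known. By Caffarelli's theorem \cite{Caf92}, the
Brenier map between convex bodies is H\"older continuous, but the exponent and
constant provided depend on $n$. His contraction theorem \cite{Caf00} is
dimension-free: $T$ is $\sqrt{a/b}$-Lipschitz if the source is $e^{-V}$ with
$\nabla^2V\le a\,\Id$ and the target is $e^{-W}$ with $\nabla^2W\ge b\,\Id$.
Gw\'o\'zd\'z \cite{Gwozdz} replaces the second hypothesis by a bound on the
diameter of a log-concave target, but keeps the first, which excludes uniform
measures. For two arbitrary log-concave measures, Klartag and Kolesnikov
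\cite{KK} proved that the logarithm of each eigenvalue of $\nabla T$ has
variance at most $4$. Their estimate concerns fluctuations of the eigenvalues
and not their size.

Stability of $T$ follows from a Lipschitz bound when one is available
\cite{Gigli}. For general targets there are H\"older estimates
\cite{DM,OAI2,WW}, with dimension-dependent constants. Wang and Wang \cite{WW}
show that, for isotropic log-concave sources and the sharp exponent $1/3$, the
best constant grows at least like $n^{1/3}$.

In the next two corollaries $\mu$ and $\nu$ are as in Theorem \ref{T:Main}, and
$T$ is the Brenier map from $\mu$ to $\nu$.

\begin{cor}\label{T:Holder}
For each $0<\alpha<1/5$ there is a function $g\ge0$ with
$\int g^2d\mu\le C_\alpha$ such that
$$\frac{|T(x)-T(x')|}{\sqrt n}\le\bigl(g(x)+g(x')\bigr)
\left(\frac{|x-x'|}{\sqrt n}\right)^{\alpha}$$
for all $x,x'$ in a set of full measure. Here $C_\alpha$ depends only on
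$\alpha$.
\end{cor}
\begin{proof}
Let $S_k$ be the map of Theorem \ref{T:Main} for $\delta=2^{-k}$, $k\ge1$.
Taking $Y=T(X)$ gives $\|T-S_k\|_{L_2(\mu)}\le Ck2^{-k/4}\sqrt n$. Since
$\beta=\alpha/(1-\alpha)<1/4$, the function
$$g_0=1+n^{-1/2}\Bigl(|T|+\sum_k2^{\beta k}|T-S_k|\Bigr)$$
has $L_2(\mu)$ norm bounded in terms of $\alpha$. Put $d=|x-x'|/\sqrt n$. If
$d\ge1$, use $|T|\le g_0\sqrt n$. Otherwise choose $k$ with
$2^{-k}\asymp d^{1-\alpha}$. Then
$$n^{-1/2}|T(x)-T(x')|\le2^kd+2^{-\beta k}\bigl(g_0(x)+g_0(x')\bigr),$$
so $g=Cg_0$ works.
\end{proof}

If $K$ and $B$ are normalized or isotropic, this applies to both $T$ and
$T^{-1}$. Thus the Brenier map from $m_K$ to $m_B$ is bi-H\"older in units of
$\sqrt n$, with absolute constants, on $99\%$ of the volume of $K$.

\begin{cor}\label{T:Stab}
Let $0<\varepsilon\le1/3$.
\begin{enumerate}
\item If a coupling of $\mu$ and $\nu$ has $\Ex(X,Y)\le\varepsilon n$, then
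$$\E|Y-T(X)|^2\le C\varepsilon^{1/3}\log^2(1/\varepsilon)\,n.$$
\item Let $\mu',\nu'$ be arbitrary probability measures with
$W_2(\mu,\mu')+W_2(\nu,\nu')\le\varepsilon\sqrt n$. If $\pi$ and $\pi'$ are
optimal couplings for $(\mu,\nu)$ and $(\mu',\nu')$, then
$$W_2(\pi,\pi')\le C\varepsilon^{1/6}\log(1/\varepsilon)\sqrt n.$$
\end{enumerate}
\end{cor}
\begin{proof}
For (1), apply (\ref{E:Main}) with $\delta=\varepsilon^{2/3}$ to both $Y$ and
$T(X)$. For (2), let $(X',Y')$ have law $\pi'$, and couple $X\sim\mu$ optimally
with $X'$ and $Y\sim\nu$ optimally with $Y'$. Then
$(\E|X-Y|^2)^{1/2}\le W_2(\mu,\nu)+2\varepsilon\sqrt n$ and
$W_2(\mu,\nu)\le\sqrt{2n}$, so $\Ex(X,Y)\le C\varepsilon n$. By the argument
for (1), $(X,T(X))$ is within the stated distance of $(X,Y)$, and hence of
$(X',Y')$.
\end{proof}

Log-concavity of $\nu$ cannot be dropped. Let $\mu$ be Gaussian and $\nu$
uniform on the points $\pm\sqrt n\,e_i$. The independent coupling has excess
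$O(\sqrt{n\log n})$, although $\E|Y-T(X)|^2=2n$.

For uniformly log-concave targets we can find the best exponents.

\begin{prop}\label{T:Uniform}
In Theorem \ref{T:Main}, suppose that $\nu$ has density $e^{-W}$ with
$W-|\cdot|^2/2$ convex. Then the last term of (\ref{E:Main}) can be replaced by
$C\delta\log(1/\delta)\,n$.
\end{prop}

The proof is at the end of Section \ref{S:Proof}. For such $\nu$, the arguments
above give Corollary \ref{T:Holder} for all $\alpha<1/3$, and the bound
$C\sqrt\varepsilon\log(1/\varepsilon)\,n$ in Corollary \ref{T:Stab}(1).

These exponents $1/3$ and $1/2$ cannot be increased. Let $\mu$ be uniform on
$[-\sqrt3,\sqrt3]^n$ and $\nu$ standard Gaussian, so that $T$ acts
coordinatewise. Obtain $X'$ from $X$ by interchanging, in each coordinate, the
intervals $-\sqrt3+[\delta,2\delta]$ and $-\sqrt3+[2\delta,3\delta]$ by
translation. Then $Y=T(X')$ satisfies, for small $\delta$,
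$$\frac{\E|X-X'|^2}{n}\asymp\delta^3,\quad
\frac{\E|Y-T(X)|^2}{n}\asymp\frac{\delta}{\log(1/\delta)},\quad
\frac{\Ex(X,Y)}{n}\asymp\frac{\delta^2}{\sqrt{\log(1/\delta)}}.$$
Letting $n\to\infty$, with the law of large numbers, and then $\delta\to0$
proves the claim. For general targets, the best exponents therefore lie in
$[\frac15,\frac13]$ and $[\frac13,\frac12]$. We have not determined them.

\section{Estimates for log-concave measures}\label{S:Est}

We use two recent theorems. The first is the KLS inequality \cite{SZ,BKL,BK}:
if $\nu$ is log-concave with covariance $A$, then
\begin{equation}\label{E:KLS}
\Var_\nu(f)\le C\int\inprod{A\nabla f}{\nabla f}d\nu
\end{equation}
for locally Lipschitz $f$. The second is Letwin's explicit form for quadratic
functions \cite{Letwin}: if $X$ is normalized and log-concave and $M$ is
symmetric, then
\begin{equation}\label{E:Letwin}
\Var\inprod{MX}{X}\le8\tr M^2.
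\end{equation}

Comparisons of $\E\|X\|$ with $\E\|G\|$, up to factors logarithmic in $n$, are
known by stochastic localization; see \cite{EL} and \cite{Bizeul}. The next
lemma follows their method, with the moment estimates of \cite{Eldan,Chen}. It
replaces $\log n$ by the logarithm of a permitted error.

\begin{lemma}\label{T:Compare}
For $0<r\le\frac12$ there is a number $3\le L\le C\log(1/r)$ with the following
property. Let $U:\R^n\to[0,\infty)$ be convex and satisfy
\begin{equation}\label{E:U}
U(z+e)\le2U(z)+|e|^2/r^2\quad\mbox{for all }z,e\in\R^n.
\end{equation}
If $X,Y$ are centered log-concave vectors, with covariance equal to $\Id$ and
at most $\Id$ respectively, then
$$\E U(Y/L)\le4\,\E U(X)+3n.$$
\end{lemma}
\begin{proof}
By adding an independent Gaussian vector to $Y$, and by approximation, we may
assume that $X$ and $Y$ are both normalized and compactly supported.

Eldan's process \cite{Eldan} for $X$, driven by a Brownian motion $(B_s)$, is a
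martingale of random log-concave measures starting at the law of $X$. Let $a_s$
and $A_s$ be their barycenters and covariances. The measure at time $s$ is
log-concave relative to a Gaussian measure with covariance
$(\int_0^sA_u^{-1}du)^{-1}$, and
$$da=A^{1/2}dB,\qquad dA=\sum_kA^{1/2}\xi_kA^{1/2}dB_k-A\,ds.$$
Here $\xi_k=(\xi_{ijk})_{ij}$, where $\xi$ is the third moment tensor of the
normalized current measure. By (\ref{E:Letwin}) and Cauchy--Schwarz,
$\sum_{jk}\xi_{ijk}^2\le8$ for each $i$, in any orthonormal basis.

Let $p\ge2$ be an integer and $q=\pm p$. In an eigenbasis of $A$, with
eigenvalues $\lambda_i$, the It\^o correction for $\tr A^q$ is
$$\frac12\sum_{ijk}q\lambda_i\lambda_j
\frac{\lambda_i^{q-1}-\lambda_j^{q-1}}{\lambda_i-\lambda_j}\,\xi_{ijk}^2
\le\frac{q(q-1)}2\sum_{ijk}\frac{\lambda_i^q+\lambda_j^q}2\,\xi_{ijk}^2,$$
as one sees by expanding the quotient as a geometric sum. The drift of
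$\tr A^q$ is thus at most $7p^2\tr A^q$, so $\E\tr A_s^{\pm p}\le ne^{7p}$ for
$s\le t:=1/p$. With $b=e^8$, it follows that for $s\le t$,
\begin{equation}\label{E:Tails}
\E\tr(A_s-b)_+\le bne^{-p},\qquad\E\tr(b^{-1}-A_s)_+\le ne^{-p}.
\end{equation}
Choose $p\le C\log(1/r)$ so that $2pbe^{-p}\le r^2$.

If $\Gamma_s\le\kappa\,\Id$ is adapted, then
$\E U(\int_0^t\Gamma^{1/2}dB)\le\E U(\sqrt{\kappa t}\,G)$, and the reverse
holds if $\Gamma_s\ge\kappa\,\Id$. This is It\^o's formula applied to the
functions $x\mapsto\E U(x+\sqrt{\kappa(t-s)}\,G)$, which are convex. Take
$\Gamma=\max(A,b^{-1})$, defined spectrally. By (\ref{E:Tails}),
$\int_0^t\Gamma^{1/2}dB=a_t+e$ with $\E|e|^2\le r^2n$. So (\ref{E:U}) and
Jensen's inequality give
\begin{equation}\label{E:Lower}
\E U(G/\sqrt{bp})\le2\,\E U(a_t)+n\le2\,\E U(X)+n.
\end{equation}

Now run the process for $Y$. Operator convexity of the inverse gives
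$$\Bigl(\int_0^tA_s^{-1}ds\Bigr)^{-1}\le p^2\int_0^tA_s\,ds\le bp\,\Id+R,
\qquad R=p^2\int_0^t(A_s-b)_+\,ds.$$
By Harg\'e's inequality \cite{Harge}, a measure that is log-concave relative to
a Gaussian measure is dominated by it on convex functions, once both are
centered. Hence
$$\E U(Y)\le\E U\bigl(a_t+\sqrt{bp}\,G+R^{1/2}G'\bigr),$$
where $G'$ is an independent copy of $G$. Write
$a_t=\int_0^t\min(A,b)^{1/2}dB+e$. By (\ref{E:Tails}),
$\E|e+R^{1/2}G'|^2\le2pbe^{-p}n\le r^2n$. Therefore
$$\E U(Y)\le2\,\E U(\sqrt{2bp}\,G)+n.$$
Apply this to $U(\cdot/L)$ with $L=\sqrt2\,bp$, which also satisfies
(\ref{E:U}), and then use (\ref{E:Lower}).
\end{proof}

The next two lemmas are one-sided transportation-type inequalities, proved by
tilting. Given $\nu$ and a convex function $\omega$, let $\nu_\lambda$ be the
probability measure proportional to $e^{-\lambda\omega}\nu$, and set
$$v(\lambda)=\Var_{\nu_\lambda}(\omega),\qquad
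I(\lambda)=\int_0^\lambda v=\int\omega\,d\nu-\int\omega\,d\nu_\lambda.$$
Then $\log\int e^{-\lambda(\omega-\int\omega d\nu)}d\nu=\int_0^\lambda I$ lies
between $0$ and $\lambda I(\lambda)$. Consequently, by the variational formula
for entropy,
\begin{equation}\label{E:Tilt}
H(\nu_\lambda|\nu)\le\lambda I(\lambda),\qquad
\int\omega\,d\nu-\int\omega\,d\eta\le\frac{H(\eta|\nu)}\lambda+I(\lambda).
\end{equation}
If $\nu$ is log-concave and $\omega-|\cdot|^2/2$ is convex, then $\nu_\lambda$
has covariance at most $\lambda^{-1}\Id$ by the Brascamp--Lieb inequality.

The first lemma is an entropic form of the small-ball deviation estimate of
Brazitikos and Milman \cite{BM}. We include a proof along the Gaussian tilts
that they use.

\begin{lemma}\label{T:Shell}
Let $\nu$ be centered and log-concave on $\R^n$ with covariance at most $\Id$.
For every orthogonal projection $P$ and every $\eta\ll\nu$,
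$$\int|Py|^2d\eta\ge\int|Py|^2d\nu-C_1\sqrt{nH(\eta|\nu)},$$
where $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
Passing to a marginal, assume $P=\Id$, and take $\omega=|y|^2/2$. By
(\ref{E:Tilt}) it suffices to show $I(\lambda)\le C\lambda n$. Since
$I\le n/2$, we need only consider $\lambda\le e^{-2}$.

Let $b$ and $A$ be the barycenter and covariance of $\nu_\lambda$. By
(\ref{E:Letwin}), $\Var_{\nu_\lambda}|y-b|^2\le8\tr A^2$, so
$v\le C(\tr A^2+\inprod{Ab}{b})$. Also
$b'=-Ab-\frac12\int(y-b)|y-b|^2d\nu_\lambda$, whence
$\inprod{b}{b'}\le-\frac12\inprod{Ab}{b}+\tr A^2$. As $b(0)=0$, we obtain
$I(\lambda)\le C\int_0^\lambda\tr A^2$.

Again by (\ref{E:Letwin}), the Hilbert--Schmidt norm of $A^{-1/2}A'A^{-1/2}$ is
at most $\sqrt{8v}$. The eigenvalues $a_i$ of $A$ start in $(0,1]$, so
$$\sum_i\log_+^2a_i\le8\Bigl(\int_0^\lambda\sqrt v\Bigr)^2\le8\lambda I(\lambda).$$
Since $a_i\le1/\lambda$ and $a/\log a$ increases on $[e,\infty)$,
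$$\tr A^2\le e^2n+\frac{8I(\lambda)}{\lambda\log^2(1/\lambda)}.$$
The function $1/(\lambda\log^2(1/\lambda))$ is integrable at $0$, so Gronwall's
lemma completes the proof.
\end{proof}

Call a log-concave measure $\nu$ on $\R^n$ {\em $\zeta$-trimmed} if it is
supported in $2\sqrt nB_2^n$ and, for all $\eta\ll\nu$ and all orthogonal
projections $P$,
\begin{align}
\int|y|^2d\eta&\le\int|y|^2d\nu+\zeta,\label{E:Trim1}\\
\int|Py|^2d\eta&\le\rank P+C_1\sqrt{nH(\eta|\nu)}+\zeta.\label{E:Trim2}
\end{align}
We will obtain such measures by conditioning high tensor powers.

\begin{lemma}\label{T:Potential}
Let $\mu$ and $\nu$ be $\zeta$-trimmed, let $f$ be a convex function whose
gradient transports $\nu$ to $\mu$, and put $\omega=f+|\cdot|^2/2$. For
$0<\lambda\le1$ and $\eta\ll\nu$,
$$\int\omega\,d\nu-\int\omega\,d\eta\le\frac{H(\eta|\nu)}{\lambda}
+C\lambda n+C\zeta\log(en).$$
\end{lemma}
\begin{proof}
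For $0<u\le\lambda$, the covariance $A$ of $\nu_u$ is at most
$\min(1/u,4n)\,\Id$. Let $P$ be its spectral projection for the eigenvalues
above $2$, and put $\theta=\sqrt{nuI(u)}+\zeta$. By (\ref{E:Tilt}) and
(\ref{E:Trim2}),
$$2\rank P\le\int|Py|^2d\nu_u\le\rank P+C\theta,$$
so both sides are at most $C\theta$. The image of $\nu_u$ under $\nabla f$ has
relative entropy at most $uI(u)$ with respect to $\mu$. So (\ref{E:Trim2}) for
$\mu$ gives $\int|P\nabla f|^2d\nu_u\le C\theta$. Since
$|\nabla\omega|\le4\sqrt n$, (\ref{E:KLS}) yields
$$v(u)\le Cn+C\min(1/u,n)\bigl(\sqrt{nuI(u)}+\zeta\bigr).$$
Integrating, and using $I(u)\le I(\lambda)$,
$$I(\lambda)\le C\lambda n+C\sqrt{\lambda nI(\lambda)}+C\zeta\log(en).$$
Thus $I(\lambda)\le C\lambda n+C\zeta\log(en)$, and (\ref{E:Tilt}) applies.
\end{proof}

\section{Proof of the main theorem}\label{S:Proof}

We may assume that $\delta$ is less than a small absolute constant, since
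otherwise $S=0$ works. Fix
$$r=\delta^2,\qquad s=\delta r,\qquad t=\delta L\le\tfrac12,$$
where $L$ is given by Lemma \ref{T:Compare} for this $r$.

The map $S$ will be the gradient of a Moreau envelope of the Brenier potential,
evaluated at a slightly contracted point. The contraction keeps the
construction inside the support of $\mu$, where the Monge--Amp\`ere equation
holds. That equation shows that $S$ nearly transports $\mu$ to $\nu$ in the
sense of entropy, and Lemma \ref{T:Potential} converts this into
(\ref{E:Main}). We first treat trimmed measures.

\begin{prop}\label{T:Core}
Let $\mu=e^{-V}dx$ and $\nu=e^{-W}dy$ be $\zeta$-trimmed, and let $\Omega$ be
the support of $\nu$. Suppose that
\begin{equation}\label{E:Hyp}
V(w)\le\inf V+20n\quad\mbox{whenever }
Lw\in(\Omega\cup-\Omega)+r\sqrt nB_2^n.
\end{equation}
Then there is a $\delta^{-1}$-Lipschitz map $S:\R^n\to\Omega$ such that every
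coupling of $\mu$ and $\nu$ satisfies
$$\E|Y-S(X)|^2\le\frac{\Ex(X,Y)}\delta+C\sqrt\delta\log^2(1/\delta)\,n
+CL\zeta\log(en).$$
\end{prop}
\begin{proof}
Let $f$ be a Lipschitz convex function whose gradient transports $\nu$ to
$\mu$, and put $\varphi(x)=\max_{y\in\Omega}(\inprod xy-f(y))$. Then
$\nabla\varphi$ takes values in $\Omega$ and is the Brenier map from $\mu$ to
$\nu$. The Legendre transform $\varphi^*$ equals $f$ on $\Omega$.

Let $Z$ have a smooth density that is a mixture of uniform distributions on
centered balls with radii in $[\sqrt n/2,\sqrt n]$. Put
$\varphi_s(x)=\E\varphi(x+sZ)$. Since $|\nabla\varphi|\le2\sqrt n$, Jensen's
inequality and the divergence theorem give
\begin{equation}\label{E:Moll}
\varphi\le\varphi_s\le\varphi+2sn,\qquad\tr\nabla^2\varphi_s\le4n/s.
\end{equation}
For $x\in\R^n$ define $\hat x$, $S(x)$ and $J(x)$ by
$$\hat x+\delta\nabla\varphi_s(\hat x)=(1-t)x,\qquad
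S(x)=\nabla\varphi_s(\hat x),\qquad J(x)=\nabla^2\varphi_s(\hat x).$$
The map $x\mapsto\hat x$ is a diffeomorphism, $S$ takes values in $\Omega$, and
\begin{equation}\label{E:DS}
\nabla S=(1-t)J(\Id+\delta J)^{-1}.
\end{equation}
In particular $S$ is $\delta^{-1}$-Lipschitz and is the gradient of a convex
function. For $w$ as in (\ref{E:Hyp}), convexity gives
\begin{equation}\label{E:Inside}
V((1-t)x+tw)\le V(x)+20tn.
\end{equation}

\medskip

We first bound $\E\log\det(\Id+\delta J(X))$, where $X\sim\mu$. The map
$x\mapsto(1-t)x+\delta S(x)$ is injective, and the relative entropy of the
image of $\mu$ with respect to $\mu$ is nonnegative. By a change of variables
and (\ref{E:Inside}) with $w=S(x)/L$, this means that
$$\E\log\det\bigl((1-t)\Id+\delta\nabla S(X)\bigr)\le20tn.$$
Let $\beta_i$ be the eigenvalues of $\delta J(X)$. By (\ref{E:DS}) and the
inequality $\log(1+u)\ge u/2$ on $[0,1]$,
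$$\E\sum_i\frac{\beta_i}{1+\beta_i}\le Ctn.$$
By (\ref{E:Moll}), $\sum_i\beta_i\le4n/r$. Considering $\beta\le r^{-4}$ and
$\beta>r^{-4}$ separately, we have
$$\log(1+\beta)\le C\log(1/r)\frac\beta{1+\beta}+r^2\beta
\quad\mbox{for all }\beta\ge0.$$
Therefore
\begin{equation}\label{E:Logdet}
\E\log\det(\Id+\delta J(X))\le C\delta\log^2(1/\delta)\,n.
\end{equation}

\medskip

Next we estimate the relative entropy of the law $\eta$ of $S(X)$. By McCann's
theorem \cite{McCann}, the Aleksandrov Hessian of $\varphi$ satisfies
$$\log\det\nabla_A^2\varphi=W(\nabla\varphi)-V$$
almost everywhere on $\{V<\infty\}$. Fix $x$ with $V(x)<\infty$. We have
$\hat x+sZ=(1-t)x+tw$ with $Lw=-S(x)+rZ$, so $V(\hat x+sZ)\le V(x)+20tn$ by
(\ref{E:Inside}). The Aleksandrov Hessian is at most the distributional one, so
$J(x)\ge\E\nabla_A^2\varphi(\hat x+sZ)$. Concavity of $\log\det$ and convexity
of $W$ now give
$$\log\det J(x)\ge W(S(x))-V(x)-20tn.$$
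Thus $\nabla S$ is positive definite on the convex set $\{V<\infty\}$, and $S$
is injective there. Changing variables and using (\ref{E:DS}) and
(\ref{E:Logdet}),
\begin{equation}\label{E:Entropy}
H(\eta|\nu)=\E\bigl[W(S(X))-V(X)-\log\det\nabla S(X)\bigr]
\le C\delta\log^2(1/\delta)\,n.
\end{equation}

\medskip

Finally, let $(X,Y)$ be any coupling. Abbreviate $S=S(X)$ and
$\Ex=\Ex(X,Y)$, and put
$$d=\E f(Y)-\E f(S),\qquad q=\E|Y|^2-\E|S|^2.$$
We have $\E\inprod XY=\E\varphi(X)+\E f(Y)-\Ex/2$ and
$\inprod XS\le\varphi(X)+f(S)$. Hence
$$\E\inprod{X}{Y-S}\ge d-\Ex/2.$$
On the other hand, $\hat X=(1-t)X-\delta S$ is a subgradient of $\varphi_s^*$
at $S$, and $f-2sn\le\varphi_s^*\le f$ on $\Omega$ by (\ref{E:Moll}). Hence
$$\E\inprod{(1-t)X-\delta S}{Y-S}\le d+2sn.$$
Together these give $\delta\,\E\inprod{S}{S-Y}\le td+\Ex/2+2sn$, and so
\begin{align*}
\E|Y-S|^2&=q+2\,\E\inprod{S}{S-Y}\\
&\le2L\Bigl(d+\frac q2\Bigr)-(L-1)q+\frac\Ex\delta+4rn.
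\end{align*}
Here $q\ge-\zeta$ by (\ref{E:Trim1}). By (\ref{E:Entropy}) and Lemma
\ref{T:Potential} with $\lambda=\sqrt\delta\log(1/\delta)$,
$$d+\frac q2\le C\sqrt\delta\log(1/\delta)\,n+C\zeta\log(en).$$
Since $L\le C\log(1/\delta)$, the proposition follows.
\end{proof}

The following observation supplies functions to which Lemma \ref{T:Compare}
applies. Suppose $X'$ is the sum of a log-concave vector and $rG$, and has
density $e^{-V}$. Put $U=V-\min V$. Then $0\le\nabla^2U\le r^{-2}\Id$, so
$|\nabla U|^2\le2U/r^2$, and (\ref{E:U}) holds by Taylor's formula. If $x_0$
minimizes $U$, convexity and integration by parts also give
\begin{equation}\label{E:Mean}
\E U(X')\le\E\inprod{\nabla U(X')}{X'-x_0}=n.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T:Main}]
Let $\mu_r$ be the law of $X_r=\sqrt{1-r^2}\,X+rG$, and let $U$ be associated
with $X_r$ as above. Since $\mu_r$ is normalized, Lemma \ref{T:Compare} and
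(\ref{E:Mean}) give $\E U(\pm Y/L)\le7n$. Since $\E|X_r-X|^2\le4r^2n$, we also
have $\Ex(X_r,Y)\le\Ex(X,Y)+8rn$.

Let $m$ be large and $N=mn$. For $y=(y_1,\dots,y_m)\in(\R^n)^m$ write
$U_m(y)=\sum_iU(y_i)$. Let $\mu'$ be $\mu_r^{\otimes m}$ conditioned on the
ball $\{|x|^2\le N+m^{2/3}\}$. Let $\nu'$ be $\nu^{\otimes m}$ conditioned on
the convex set
$$\bigl\{|y|^2\le m\,\E|Y|^2+m^{2/3},\ \ U_m(y/L)\le8N,\ \ U_m(-y/L)\le8N\bigr\}.$$
Both conditioning events have probability tending to $1$ as $m\to\infty$.

For large $m$, both measures are $\zeta$-trimmed with
$\zeta=m^{2/3}+C_1\sqrt N$. Indeed, if $\eta\ll\nu'$ then
$H(\eta|\nu^{\otimes m})\le H(\eta|\nu')+1$. Subtracting Lemma \ref{T:Shell} for
$\nu^{\otimes m}$ and the projection $\Id-P$ from the pointwise bound on
$|y|^2$ gives (\ref{E:Trim2}). Lemma \ref{T:Shell} with $\eta=\nu'$ and $P=\Id$
gives (\ref{E:Trim1}). The same argument applies to $\mu'$.

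Condition (\ref{E:Hyp}) holds for $\mu',\nu'$ in dimension $N$. The points $w$
in question lie in $\sqrt NB_2^N$ because $L\ge3$, and they satisfy
$U_m(w)\le17N$ by (\ref{E:U}). Let $S'=(S'_1,\dots,S'_m)$ be the map given by
Proposition \ref{T:Core}.

Take $m$ independent copies $(X_i,X_{r,i},Y_i)$ of $(X,X_r,Y)$, and write
$\mathbf X=(X_{r,i})_i$ and $\mathbf Y=(Y_i)_i$. If $\mathbf X$ falls outside
its conditioning event, replace it by an independent sample from $\mu'$, and
treat $\mathbf Y$ likewise. This gives a coupling of $\mu'$ and $\nu'$. It
differs from $(\mathbf X,\mathbf Y)$ with probability $o(1)$, and by $o(N)$ in
mean square, because $|\mathbf X|^2/N$ and $|\mathbf Y|^2/N$ are uniformly
integrable. Its excess is thus $m\,\Ex(X_r,Y)+o(N)$. Since $|S'|\le2\sqrt N$
and $\zeta\log N=o(N)$,
$$\frac1m\E|\mathbf Y-S'(\mathbf X)|^2\le\frac{\Ex(X,Y)}\delta
+C\sqrt\delta\log^2(1/\delta)\,n+o(1).$$
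The term $o(1)$ is uniform over couplings. Fix $m$ for which it is at most
$\delta$, and define
$$S(x)=\frac1m\sum_{i=1}^m\E\bigl[S'_i(\mathbf X)\,\big|\,X_i=x\bigr].$$
This map is $\delta^{-1}$-Lipschitz and does not depend on the coupling.
Conditioning on $(X_i,Y_i)$ and applying Jensen's inequality gives
$\E|Y-S(X)|^2\le\frac1m\E|\mathbf Y-S'(\mathbf X)|^2$, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{T:Uniform}]
Let $X'=X+\delta G$, and take $U$ and $L$ as above but with $r=\delta$. By
Caffarelli's contraction theorem, the Brenier map $T'=\nabla\psi$ from the law
of $X'$ to $\nu$ is $\delta^{-1}$-Lipschitz. As in \cite{Gigli}, this implies
$$\psi(x)+\psi^*(y)-\inprod xy\ge\tfrac\delta2|y-T'(x)|^2.$$
Take expectations at $(X',Y)$. Using $\E[G|X']=\delta\nabla U(X')$,
$$\tfrac\delta2\,\E|Y-T'(X')|^2\le\tfrac12\Ex(X,Y)
+\delta^2\,\E\inprod{\nabla U(X')}{T'(X')}.$$
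By convexity, $\inprod{\nabla U(x)}{w}\le U(w)+\inprod{\nabla U(x)}{x}$. Take
$w=T'(x)/L$. Since $\E U(X)\le\E U(X')\le n$, Lemma \ref{T:Compare} shows that
the last expectation is at most $8Ln$. Now put $S(x)=\E T'(x+\delta G)$ and use
Jensen's inequality.
\end{proof}

\section{Functional inequalities for the optimal coupling}

The {\em spectral gap} of a measure is the largest $\lambda$ for which
$\lambda\Var(F)\le\int|\nabla F|^2$ for all locally Lipschitz $F$. It is at
least the logarithmic Sobolev and $L_2$ transportation cost constants (see
\cite{Meckes}). By (\ref{E:KLS}), normalized log-concave measures have spectral
gap at least $c$. It is natural to ask whether their optimal coupling does too,
or at least their {\em midpoint}, the law of $(X+T(X))/2$.

For uniformly log-concave endpoints, Gozlan, Malamut and Waldspurger \cite{GMW}
prove a sharp transportation inequality for the midpoint, which recovers a
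spectral gap estimate of Han and Zhu. They also show that such inequalities do
not pass from the endpoints to the midpoint in general. We show that it does
not help to assume that the endpoints are normalized convex bodies.

\begin{thm}\label{T:Conc}
\begin{enumerate}
\item If $\mu,\nu$ are normalized log-concave measures on $\R^n$, then
$\Var\,F(X,T(X))\le C\sqrt n$ for every $1$-Lipschitz $F:\R^{2n}\to\R$.
\item There are pairs of normalized log-concave measures on $\R^2$ whose
midpoints have arbitrarily small spectral gap.
\item For every $M$ there are $n$, normalized convex bodies $K,B\subset\R^n$,
and a $1$-Lipschitz function whose variance under the midpoint of $m_K$ and
$m_B$ exceeds $M$.
\end{enumerate}
\end{thm}

We do not know the true order of growth in (1).

\begin{proof}
(1) Let $\pi$ be the optimal coupling, and let $\rho$ be $\pi$ conditioned on
an event of probability $q$, with marginals $\rho_1,\rho_2$. Let $T_0,T_1$ be
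the Brenier maps from any absolutely continuous $\sigma$ to $\nu$ and $\rho_2$.
Entropy is convex along generalized geodesics \cite[Chapter 9]{AGS}, so the
image of $\sigma$ under $(T_0+T_1)/2$ has relative entropy at most $\log(1/q)$
with respect to $\nu$. Also $\int|y|^2d\rho_2\le n+\sqrt{8n/q}$ by
(\ref{E:Letwin}). Lemma \ref{T:Shell} and the parallelogram identity give
$$\int|T_0-T_1|^2d\sigma\le C\sqrt{n/q}.$$
The same holds with $\mu,\rho_1$ in place of $\nu,\rho_2$.

The coupling $\rho$ is optimal for its marginals. Let $\pi'$ be optimal for
$(\rho_1,\nu)$. The first estimate with $\sigma=\rho_1$ bounds
$W_2(\rho,\pi')$, and the second with $\sigma=\nu$ bounds $W_2(\pi',\pi)$. So
$W_2(\rho,\pi)^2\le C\sqrt{n/q}$. Applied to the events $\{\pm(F-\E F)>u\}$,
this shows that they have probability at most $Cn/u^4$. Integrating proves (1).

\medskip

(2) Fix $\ell\ge2$, and let $D\to\infty$. Put $D'=D+\sqrt D$. Let $\mu$ and
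$\nu$ have densities proportional to
\begin{align*}
&e^{-x_1}&&\mbox{on }\{x_1\ge0,\ |x_2|\le1-x_1/D'\},\\
&e^{-y_1-\max(|y_2|/\ell,\ \ell(y_1-R))}&&\mbox{on }\{|y_2|\le\min(y_1,2\ell^2)\}.
\end{align*}
Here $R$ is chosen so that $\mu(x_1>D)=\nu(y_1>R)=:p$. Then $R\to\infty$ and
$p\to0$. Both measures are log-concave, and their covariances are diagonal with
entries $\asymp1$. Couple their normalizations optimally, and describe the
result in the coordinates $a=x_1-D$, $x_2$, $b=y_1-R$, $y_2$. Monotonicity of
the Brenier map implies that any two points of the support satisfy
\begin{equation}\label{E:Mono}
(a-a')(b-b')\ge-C|x_2-x_2'||y_2-y_2'|\ge-C\ell^2\,\frac{2\sqrt D+|a|+|a'|}D.
\end{equation}

For fixed $a_0,b_0$ and large $D$,
$$\Prob(a>a_0)=(1+o(1))pe^{-a_0},\qquad\Prob(b>b_0)=pe^{-h(b_0)}.$$
Here $h$ is the increasing bijection of $\R$ given by
$e^{-h(b)}=\int_b^\infty k\big/\int_0^\infty k$, where
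$$k(b)=\int_{-2\ell^2}^{2\ell^2}e^{-b-\max(|u|/\ell,\ \ell b)}du.$$
Fix also $\varepsilon>0$. By (\ref{E:Mono}), for large $D$ at least one of the
sets
$$\{a\le a_0,\ b>b_0+\varepsilon\},\qquad\{a>a_0+\varepsilon,\ b\le b_0\}$$
is null. Comparing tail probabilities shows that the first is null if
$a_0+\varepsilon<h(b_0)$, and the second if $a_0>h(b_0+\varepsilon)$. So
$a-h(b)\to0$ and $x_2\to0$ uniformly for $b$ in bounded intervals. Moreover $a$
is large and of the same sign as $b$ when $|b|$ is large.

Up to translation, the midpoint is the law of
$(c_1a+c_2b,\ c_3x_2+c_4y_2)$, where $c_i\asymp1$. Pass to a subsequence along
which the $c_i$ converge. After division by $p$, this law converges vaguely to
a positive multiple of the image of
$$e^{-b-\max(|u|/\ell,\ \ell b)}\,db\,du,\quad|u|\le2\ell^2,\qquad
\mbox{under }(b,u)\mapsto(c_1h(b)+c_2b,\ c_4u).$$
On $[\frac12,1]\times[\ell^2,\ell^2+\ell]$ this density is $e^{-b-u/\ell}$,
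which is constant up to a factor $e^2$. For $b\in[\frac12,1]$,
$$k(b)=2\ell e^{-b}\bigl((1+\ell b)e^{-\ell b}-e^{-2\ell}\bigr),$$
so $-k'/k\ge\ell/2$, and $h'\ge\ell/2$ by log-concavity of $k$. Also
$h'\le1+\ell$, because $-k'/k\le1+\ell$ everywhere.

The limit measure therefore has density constant up to an absolute factor on an
open rectangle whose sides are both $\asymp\ell$. Let $g$ be the distance to
the complement of this rectangle. For large $D$, the midpoint gives the
rectangle a small probability $q$, and $\Prob(g\ge c\ell)\ge cq$. Hence
$\Var(g)\ge c\ell^2q$ while $\E|\nabla g|^2\le q$. The spectral gap is at most
$C/\ell^2$.

\medskip

(3) Take the products of $j=\lfloor1/q\rfloor$ copies of the normalized
measures in (2), and let $F(z_1,\dots,z_j)=\max_ig(z_i)$. This function is
bounded and $1$-Lipschitz. Under the product midpoint, both $F=0$ and
$F\ge c\ell$ have probability at least $c$, so $\Var(F)\ge c\ell^2$.

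It remains to pass from normalized log-concave measures $\mu=e^{-V}dx$ and
$\nu$ on $\R^{2j}$ to bodies. Let $K_m$ be the normalization of
$$\bigl\{(x,z)\in\R^{2j}\times\R^m:\ |z|\le\sqrt m\,(1-V(x)/m)\bigr\},$$
and define $B_m$ similarly from $\nu$. As $m\to\infty$, the law of
$(x,|z|-\kappa_m)$ under $m_{K_m}$ converges in $W_2$ to $\mu\otimes\delta_0$,
for suitable constants $\kappa_m$, and likewise for $B_m$. Any coupling of the
laws of $(x,|z|)$ lifts to a coupling of the bodies with the same cost, by
using a common direction for $z$. So the optimal coupling of the bodies induces
an optimal coupling of these laws. Optimality is preserved under translation of
the marginals and under $W_2$ limits. By uniqueness, the first $2j$ coordinates
of the coupling converge in law to the optimal coupling of $\mu$ and $\nu$.
Thus $F$, regarded as a function of those coordinates, has variance at least
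$c\ell^2$ under the midpoint of $m_{K_m}$ and $m_{B_m}$ for large $m$.
\end{proof}

\end{document}
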